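# Hidden truncation with unknown symmetric population and threshold laws: generic identification and efficient estimation when more than half is selected

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A member of a symmetric population is recorded only if it exceeds an unobserved, independent threshold that is symmetric about some other centre. Both laws and both centres are unknown, and there are no covariates. Under smoothness and tail conditions on the true laws, recovery of the population is shown to depend on whether the selected fraction exceeds one half. If it does not, the population centre is never identified. If it is known to exceed one half, then the centres, the laws and the fraction itself are identified for almost every pair of laws, in a sense made precise, and for every normal population under probit selection. Rival laws need satisfy no smoothness or tail condition. An example with logistic selection shows that exceptions exist. The efficient score for the two centres is found explicitly. In the generic and normal–probit cases, an estimator that searches over a compact parameter set is shown to be root-$n$ consistent and to attain the semiparametric bound.

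*Some key words*: Efficient score; Identifiability; Nonignorable missingness; Selection bias; Skew-symmetric distribution.

## 1. INTRODUCTION

Skew-symmetric distributions, which grew out of the skew-normal law of Azzalini (1985), describe what happens to a symmetric population when entry to the sample depends on the value being measured. The basic inferential question is how much of the population can be recovered from the selected observations alone.

In the hidden truncation scheme (Arnold & Beaver, 2002), a variable $X^*$ symmetric about $\xi$ is recorded when it exceeds an independent threshold $Y$, which is symmetric about $\tau$ and is never seen. The recorded values $X_1,\ldots,X_n$ are independent with density

$$f(x)=p^{-1}g(x-\xi)\,\pi(x-\tau),\tag{1}$$

where $g$ is an even density, $\pi:\mathbb R\to[0,1]$ is nondecreasing with $\pi(y)+\pi(-y)=1$, and $p$ is the selected fraction. Any such quadruple $(\xi,\tau,g,\pi)$ for which (1) holds almost everywhere will be called a representation of $f$. When both laws are normal, (1) is the extended skew-normal density, which is the covariate-free selection model of Heckman (1979) and Copas & Li (1997).

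Earlier work gives a parametric form to one of the two factors. Ma et al. (2005) and Ma & Hart (2007) take $\tau=\xi$, so that $p=1/2$, and leave the skewing function unspecified, while $g$ is known up to scale; see also Azzalini et al. (2010) and Potgieter & Genton (2013). Some restriction on $g$ is unavoidable there, since every density is skew-symmetric about every point if $\pi$ need not be monotone (Wang et al., 2004). Ma et al. (2013) allow an unknown symmetric $g$ but model the selection parametrically. Miao et al. (2016) study identification for parametric populations and links. With bounded but otherwise unknown selection probabilities, Miratrix et al. (2018) use symmetry to obtain bounds. Chen & Zhou (2010) obtain root-$n$ estimators under symmetry in a regression model, using covariates that move the selection probability.

We show that neither factor need be parametric, and that the case $p=1/2$ studied by Ma & Hart (2007) is the boundary between two regimes. Suppose that the true laws meet the smoothness and tail conditions of §3. When $p\leqslant1/2$, an interval of centres is compatible with the data, typically even if $p$ is known. When $p$ is known to exceed $1/2$, the entire representation is unique for almost every pair $(g,\pi)$, and $(\xi,\tau)$ can be estimated efficiently at the parametric rate. The same holds at every normal–probit model with $p>1/2$. In that model, therefore, identification survives the replacement of both normality assumptions by symmetry.

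For a fixed threshold below $\xi$, a symmetric piece of the population remains intact, which is the basis of symmetric trimming (Powell, 1986). A random threshold with unbounded support leaves no piece intact. We instead reflect alternately about $\xi$ and $\tau$, which turns a ratio formula of Ma & Hart (2007, equation 7) into an infinite series. Inverting by repeated shifts and then checking symmetry is an idea used for location mixtures by Bordes et al. (2006); see also Hunter et al. (2007). In the present problem the series is nonlinear in $f$ and there are two unknown functions.

## 2. THE REFLECTION SERIES AND AN ESTIMATOR

Put $\delta=2(\xi-\tau)$ and $\theta=(\xi,\delta)^{\rm T}$. Since $p=\int g(y)\pi(y+\delta/2)\,dy$, the inequality $p>1/2$ implies $\delta>0$. If $\pi$ is strictly increasing, $p-1/2$ has the sign of $\delta$.

Let $f$ be positive, and write $w(x)=\pi(x-\tau)$ and $r(x)=r_\xi(x)=f(2\xi-x)/f(x)$. The two symmetries state that

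$$w(2\xi-x)=r(x)w(x),\qquad w(2\tau-x)=1-w(x).\tag{2}$$

Together they give

$$w(x-\delta)=1-r(x)w(x).\tag{3}$$

The ratio $r(x)$ is less than one for large $x$. If $\delta>0$, equation (3) carries values of $w$ inwards from $+\infty$ and forgets its starting value, so it has only one bounded solution. If $\delta<0$, it carries them outwards and the starting values are free. This is the reason for the change at $p=1/2$.

For $\delta>0$ and integers $k$, define

$$x_k=x+k\delta,\qquad x_k^*=2\xi-x_k,\qquad \rho_0(x)=1,\qquad \rho_k(x)=-r(x_k)\rho_{k-1}(x),$$

the last relation being used in both directions. Because $r(2\xi-x)=1/r(x)$, we have $\rho_{-k}(x)=\rho_k(2\tau-x)$. Set

$$W_\theta(x)=\sum_{k\geqslant0}\rho_k(x),\qquad T_\theta(x)=\sum_{k\in\mathbb Z}\rho_k(x)=W_\theta(x)+W_\theta(2\tau-x)-1.\tag{4}$$

Both series depend only on $f$ and $\theta$.

PROPOSITION 1. *If a positive density $f$ has a representation with $\delta>0$ and nonconstant $\pi$, then, almost everywhere,*

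$$\pi(x-\tau)=W_\theta(x)=1-r(x+\delta)+r(x+\delta)r(x+2\delta)-\cdots,$$

*$g(x-\xi)=pf(x)/W_\theta(x)$ and $T_\theta(x)=0$. Moreover, $p^{-1}=2\int_\xi^\infty f/W_\theta$.*

Proofs are collected in the Appendix. By Proposition 1, the two centres determine everything else, and they must make a whole function vanish. That function is even about $\tau$ and satisfies $T_\theta(x)=\rho_1(x)T_\theta(x+\delta)$, so it vanishes everywhere once it vanishes on $[\tau,\xi]$.

This suggests fitting $T_\theta$ to zero on $[\tau,\xi]$ by weighted least squares. The derivative of $T_\theta(x)$ with respect to $\log r(x_k)$ is

$$c_k=\sum_{j\geqslant k}\rho_j\quad(k\geqslant1),\qquad c_k=-\sum_{j<k}\rho_j\quad(k\leqslant0),$$

and the appropriate weight is the reciprocal of

$$v_\theta(x)=\sum_{k\in\mathbb Z}c_k^2\{1/f(x_k)+1/f(x_k^*)\}.$$

For $0\leqslant u\leqslant1$, let $t(\theta,u)$ and $v(\theta,u)$ be the values of $T_\theta$ and $v_\theta$ at $\xi-u\delta/2$. Fix a compact rectangle $\Theta\subset\mathbb R\times(0,\infty)$ and put $B=\max_\Theta(|\xi|+2\delta)$.

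*Step* 1. Compute a kernel density estimate $\hat f$ with bandwidth $h=n^{-1/5}$. The kernel $K$ is twice continuously differentiable, has compact support, integrates to one and has vanishing first and second moments.

*Step* 2. Let $m$ be the largest positive integer such that $\hat f\geqslant\eta_n=n^{-1/\log\log n}$ on $[-Bm,Bm]$. Obtain $\hat\rho_k$, $\hat t$ and $\hat v$ by using $\hat f$ in place of $f$ and setting $\hat\rho_k=0$ for $|k|>m$. Put $\hat b=\partial\hat t/\partial\theta$.

*Step* 3. Find a minimizer $\tilde\theta$ of $\int_0^1\hat t(\theta,u)^2du$ over $\Theta$.

*Step* 4. With all functions evaluated at $\tilde\theta$, set

$$\hat I=\frac{\tilde\delta}{2}\int_0^1\frac{\hat b\hat b^{\rm T}}{\hat v}\,du,\qquad \hat\theta=\tilde\theta-\hat I^{-1}\,\frac{\tilde\delta}{2}\int_0^1\frac{\hat b\,\hat t}{\hat v}\,du.$$

*Step* 5. Let $\hat w(x)=\sum_{k=0}^m\hat\rho_k(x)$, evaluated at $\hat\theta$, and put $\hat w_+=\max(\hat w,1/2)$. Set

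$$\hat p^{-1}=\frac2n\sum_{i:X_i>\hat\xi}\frac1{\hat w_+(X_i)},\qquad \hat g(y)=\hat p\,\frac{\hat f(\hat\xi+|y|)}{\hat w_+(\hat\xi+|y|)}.$$

Any quantity left undefined by these steps may be given an arbitrary value.

## 3. IDENTIFICATION

A subscript 0 marks true values. We call the truth *regular* if the following conditions hold:

(i) $g_0$, $\pi_0$ and $\pi_0'$ are positive, and $\log g_0$ and $\log\pi_0$ have bounded continuous second and third derivatives;

(ii) for some $\alpha\geqslant1$, $0\leqslant\gamma<\alpha$ and $c,C>0$,

$$|(\log g_0)'(y)|+|(\log\pi_0)'(y)|\leqslant C(1+|y|)^\gamma\quad(y\in\mathbb R),\qquad(\log\pi_0)'(-y)\geqslant cy^{\alpha-1}\quad(y\geqslant1).$$

These conditions cover probit selection from normal, Student or logistic populations, and logistic selection from Student or logistic populations. They do not cover logistic selection from a normal population. They are imposed only on the truth, and not on rival representations.

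To give a meaning to 'almost every', we use random perturbations in the spirit of Hunt et al. (1992). Fix $\theta_0$ and any regular pair $(\bar g,\bar\pi)$. Take even functions $a_j$ and odd functions $e_j$ in $C_c^\infty(\mathbb R)$, for $j\geqslant1$, whose spans are dense in the even and odd parts of that space under $\|\cdot\|_{(1)}$. Here $\|a\|_{(k)}=\sum_{i=0}^k\sup|a^{(i)}|$. Scale them so that

$$\|a_j\|_{(3)}+\|e_j/\bar\pi\|_{(3)}+\sup|e_j'/\bar\pi'|\leqslant2^{-j-1}.$$

With $U_j$ and $V_j$ independent and uniform on $[-1,1]$, put

$$g_0\propto\bar g\exp\Big(\sum_jU_ja_j\Big),\qquad\pi_0=\bar\pi+\sum_jV_je_j.\tag{5}$$

All these pairs are regular, with common constants. A property holds *for almost every pair* if it has probability one under every construction of this kind. It holds *for every $\pi_0$ and almost every $g_0$* if the same is true with all $V_j$ set to zero. The perturbations can be made as small as desired.

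THEOREM 1. *Let the truth be regular. The following statements hold for every $\xi$ in some open interval containing $\xi_0$, with smooth rivals: $g$ is positive, $\pi$ is a distribution function with $\pi'>0$, and both are three times continuously differentiable.*

(a) *The density $f$ has a representation with centre $\xi$ and $p=1/2$.*

(b) *If $p_0<1/2$, then $f$ has a representation with centre $\xi$ and $p<1/2$. For every $\pi_0$ and almost every $g_0$, it can be chosen with $p=p_0$.*

Thus the centre is not identified when $p_0\leqslant1/2$. Part (a) holds whatever the value of $p_0$, so the information that $p_0>1/2$ must come from outside the sample, for example from a response rate.

Suppose now that this information is available. For a regular truth, the series (4) converge and are smooth in $(\theta,x)$ for all $\delta>0$. Let $b(x)=\partial T_\theta(x)/\partial\theta$, evaluated at $\theta_0$. We call a regular truth with $p_0>1/2$ *nondegenerate* if

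(N1) $T_\theta\not\equiv0$ for every $\theta\ne\theta_0$ with $\delta>0$, and

(N2) the two components of $b$ are linearly independent on $(\tau_0,\xi_0)$.

THEOREM 2. *Consider regular truths with $p_0>1/2$.*

(a) *A nondegenerate truth is, up to null sets, the only representation of $f$ with $p>1/2$.*

(b) *For each $\theta_0$, almost every pair $(g_0,\pi_0)$ is nondegenerate.*

(c) *For each $\theta_0$, every $\pi_0$ and almost every $g_0$, all representations of $f$ with $p>1/2$ have centre $\xi_0$.*

The uniqueness is global: the rival centres can be anywhere, and the rival laws can be discontinuous, multimodal or heavy-tailed. An explicit class of nondegenerate truths is given in §5.

## 4. ASYMPTOTIC PROPERTIES

We calculate the information bound along the paths $\theta_0+s\dot\theta$, $g_s\propto g_0\exp(sa)$ and $\pi_s=\pi_0+se$, where $a$ is even, $e$ is odd and both belong to $C_c^\infty(\mathbb R)$. All quantities in the next result are evaluated at $\theta_0$. As $x$ runs through $(\tau_0,\xi_0)$ and $k$ through $\mathbb Z$, the points $x_k$ and $x_k^*$ cover the line exactly once, apart from a discrete set.

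PROPOSITION 2. *For a regular truth with $p_0>1/2$, and with both $g$ and $\pi$ unknown, the efficient score for $\theta$ is given by*

$$S_{\rm eff}(x_k)=\frac{c_k(x)b(x)}{v(x)f(x_k)},\qquad S_{\rm eff}(x_k^*)=-\frac{c_k(x)b(x)}{v(x)f(x_k^*)}\qquad(\tau_0<x<\xi_0,\ k\in\mathbb Z).\tag{6}$$

*The efficient information is $I=\int_{\tau_0}^{\xi_0}bb^{\rm T}/v\,dx$. It is nonsingular if and only if* (N2) *holds.*

THEOREM 3. *Let the truth be regular and nondegenerate, with $\theta_0\in\Theta$. Then*

$$\sqrt n(\hat\theta-\theta_0)=n^{-1/2}\sum_{i=1}^nI^{-1}S_{\rm eff}(X_i)+o_p(1)\to N(0,I^{-1})$$

*in distribution, and $\hat\theta$ is semiparametric efficient. In addition, $\hat I\to I$ and $\hat p\to p_0$ in probability, and $\hat w\to w_0$ and $\hat g\to g_0$ in probability, uniformly on bounded sets.*

The estimator needs no consistent starting value, no sample splitting and no knowledge of $\alpha$ or $\gamma$. Since $\hat I$ is consistent, Wald intervals for the population centre have the correct limiting coverage.

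These limits are taken at a fixed truth. We do not claim that the information is large, or that the convergence is uniform as $p_0$ decreases to $1/2$, and we have not studied finite-sample performance.

## 5. TWO EXAMPLES

A statement about almost every pair says nothing about a particular model. The next result verifies nondegeneracy for the classical one, at all of its parameter values with $p_0>1/2$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

THEOREM 4. *Let $\pi_0(y)=\Phi(y/\sigma)$ and $g_0(y)=Q(y)\exp(-\kappa y^2/2)$, where $\sigma,\kappa>0$ and $Q$ is a positive even polynomial. If $p_0>1/2$, the truth is regular and nondegenerate. Hence Theorems* 2(a) *and* 3 *apply.*

A constant $Q$ gives the normal–probit model. Expanding $g^{1/2}$ in Hermite functions shows that the populations in Theorem 4 are dense in $L_1$ among all symmetric densities.

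The second example shows that exceptional pairs must be allowed in Theorem 2(b). Miao et al. (2016) found logistic selection to be exceptional in a different respect, namely that the direction of selection can be ambiguous.

PROPOSITION 3. *Let $\pi_0(y)=L(y)=1/(1+e^{-y})$, $\tau_0=0$ and $\xi_0=3D/2$, where $0<D\leqslant1$, and put $q=e^{-D}$. For every even density $g_0$, the density $f$ has a second representation with $p>1/2$, in which $\xi=\xi_0$, $\tau=D$ and*

$$w(x)=\frac{L(x)-(1+q)L(x-D)+L(x-2D)}{1-q}.$$

The two representations share a centre, in agreement with Theorem 2(c), but have different populations and selected fractions.

## APPENDIX

### *Technical proofs*

*Proof of Proposition* 1. Since $\pi$ is monotone and nonconstant, $r(x)=w(2\xi-x)/w(x)$ is bounded by a constant less than one for almost all large $x$. Hence $\rho_k\to0$ geometrically as $k\to\infty$. Iterating (3) gives

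$$w(x)=\sum_{j=0}^{k-1}\rho_j(x)+\rho_k(x)w(x_k),$$

and so $w=W_\theta$. The second identity in (2) now gives $T_\theta=0$. The other claims follow from (1) and $\int_0^\infty g=1/2$. □

*Preliminary bounds.* From here on the truth is regular, except in the proof of Proposition 3, and $c$ and $C$ denote positive constants that may change.

By (ii), $r_{\xi_0}(x)\leqslant C\exp(-cx^\alpha)$ for $x\geqslant0$. Moving $\xi$ within a bounded set multiplies this ratio by at most $\exp\{C(1+x)^\gamma\}$. Therefore, locally uniformly in $\xi$,

$$r_\xi(x)+|r_\xi'(x)|\leqslant C\exp(-cx^\alpha)\qquad(x\geqslant0).\tag{A1}$$

It follows that, locally uniformly in $(\theta,x)$ with $\delta>0$,

$$|\rho_k|+|c_k|\leqslant C\exp(-c|k|^{1+\alpha}).\tag{A2}$$

The values of $1/f$ and $1/w_0$ at $x_k$ and $x_k^*$ are at most $C\exp(C|k|^{1+\gamma})$, and differentiating once or twice introduces only factors polynomial in $k$. Since $\gamma<\alpha$, all the series below converge and can be differentiated term by term. In particular, $T$ is twice and $v$ once continuously differentiable in $(\theta,x)$. The bounds are uniform over the family (5).

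If $\log f$ is perturbed in the direction $\psi$, the derivative of $T_\theta(x)$ is

$$A_\theta\psi(x)=\sum_kc_k\{\psi(x_k^*)-\psi(x_k)\}.$$

Write $A=A_{\theta_0}$, and note that $A$ annihilates constants. The identity $T=0$ holds along each path of §4. Differentiating it gives

$$AS_\theta=-b,\qquad A\{a(\cdot-\xi_0)\}=0,\qquad A\{e(\cdot-\tau_0)/w_0\}=0,\tag{A3}$$

where $S_\theta$ is the ordinary score for $\theta$.

For any $\theta$ with $\delta>0$ and any $k\geqslant1$, we have $c_k=\rho_kW_\theta(x_k)$. By (A1), $c_k/\rho_k\to1$ as $k\to+\infty$. At $\theta_0$, where $T=0$ and $x_k^*=2\tau_0-x_{k-1}$, we have, for all integers $k$,

$$c_k=\rho_kw_0(x_k)=-\rho_{k-1}w_0(x_k^*),\qquad w_0'(x_k^*)=w_0'(x_{k-1}).\tag{A4}$$

We also use a standard transversality argument.

LEMMA A1. *Let $\omega$ be uniform on $[-1,1]^{\mathbb N}$ and let $\vartheta$ range over an open subset of $\mathbb R^d$, where $d\geqslant0$. Suppose that $F(\omega,\vartheta)\in\mathbb R^{d+1}$ and each of its first partial derivatives are jointly continuous. Then, with probability one, there is no $\vartheta$ at which $F=0$ and the vectors $\partial F/\partial\omega_j$ span $\mathbb R^{d+1}$.*

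*Proof.* Choose $d+1$ coordinates of $\omega$. Consider the set of $(\omega,\vartheta)$ at which $F=0$ and the Jacobian in these coordinates is nonsingular. This set is $\sigma$-compact, so its projection on $\omega$ is measurable. Fix the remaining coordinates and ignore the boundary of the cube. By the implicit function theorem, the resulting section is a $C^1$ manifold of dimension $d$, so its projection on the $d+1$ chosen coordinates is a null set. Apply Fubini's theorem and take the union over the countably many choices of coordinates. □

*Proof of Theorem* 1. We have

$$-(\log r_{\xi_0})'(x)=(\log w_0)'(x)+(\log w_0)'(2\xi_0-x).$$

This is positive and continuous, and by (ii) it is bounded away from zero at both ends of the line. Since $(\log f)''$ is bounded, there is a $\beta>0$ such that, for all $\xi$ near $\xi_0$,

$$r_\xi'(x)\leqslant-\beta r_\xi(x)\qquad(x\in\mathbb R).\tag{A5}$$

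Any positive distribution function $w$ that satisfies (2) yields a representation, because $f/w$ is then even about $\xi$ and $\int f/w\leqslant2/w(\xi)$. Taking $\tau=\xi$ and $w=1/(1+r_\xi)$ proves (a).

For (b), let $D=-\delta_0>0$ and $\tau=\xi+D/2$. Define

$$w_2(x)=\pi_0(x-\tau),\qquad w_1(x)=\frac{w_2(x)+w_2(2\xi-x)}{1+r_\xi(x)}.$$

Then $w_1$ satisfies the first identity in (2) and $w_2$ satisfies the second. Both equal $w_0$ when $\xi=\xi_0$. Take a smooth $\chi$ equal to one near $\xi_0$ and zero near $\tau_0$, and a nonzero smooth $\psi$ with compact support in $(\xi_0,\tau_0)$. On a neighbourhood of $[\xi,\tau]$, put

$$w=\chi w_1+(1-\chi)w_2+s\psi.$$

Each interval between consecutive points of $\xi+(D/2)\mathbb Z$ is the image of $[\xi,\tau]$ under exactly one alternating sequence of the two reflections. Hence (2) extends $w$ uniquely to $\mathbb R$. The extension is $C^3$, because the first identity already holds near $\xi$ and the second near $\tau$. As $(\xi,s)\to(\xi_0,0)$, the functions $w$ and $w'$ converge to $w_0$ and $w_0'$ uniformly on bounded sets.

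It remains to control the tails. The even function $\pi_0'$ tends to zero by (ii). Using (A1), choose $R>\tau_0$ such that

$$r_\xi\leqslant1/2,\qquad|r_\xi'|\leqslant\beta/2,\qquad w_0'<\beta/2$$

on $[R,\infty)$ for all $\xi$ near $\xi_0$. For $(\xi,s)$ near $(\xi_0,0)$, we have $w'>0$ on $[\tau,R+D]$, and

$$1/2<w<1,\qquad0<w'<\beta/2\tag{A6}$$

on $[R,R+D]$. By (3),

$$w(x+D)=1-r(x)w(x),\qquad w'(x+D)=|r'(x)|w(x)-r(x)w'(x).$$

In view of (A5), property (A6) therefore passes from $x\geqslant R$ to $x+D$. Thus $w'>0$ on $[\tau,\infty)$ and $w(x)\to1$. By (2), $w$ is a distribution function with positive density. The resulting representation has $\delta<0$, and so $p<1/2$.

Finally, $1/p=2\int_\xi^\infty f/w$ is continuous in $(\xi,s)$. At $\xi=\xi_0$ we have $w=w_0+s\dot w$, where $\dot w$ is bounded, equals $\psi$ on $(\xi_0,\tau_0)$ and does not depend on $g_0$. The derivative of $1/p$ in $s$ at $(\xi_0,0)$ is therefore a nonzero multiple of

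$$F=\int_0^\infty\bar g(y)\exp\Big\{\sum_jU_ja_j(y)\Big\}(\dot w/w_0)(\xi_0+y)\,dy.$$

The derivatives $\partial F/\partial U_j$ cannot all vanish, because the $a_j$ have dense span. Lemma A1 with $d=0$ gives $F\ne0$ almost surely. The intermediate value theorem then supplies, for each $\xi$ near $\xi_0$, a small $s$ for which $p=p_0$. □

*Proof of Theorem* 2. A representation with $p>1/2$ has $\delta>0$. Its $\pi$ is nonconstant, since otherwise $r_\xi=1$, contrary to (A1). Proposition 1 and continuity give $T_\theta\equiv0$. Under (N1) this forces $\theta=\theta_0$, and Proposition 1 then proves (a).

*Condition* (N1) *and part* (c). Fix any member of (5) and any $\theta\ne\theta_0$ with $\delta>0$. We claim that, for some rational $y_1,y_2,y_3$, the derivatives of

$$F=\{T_\theta(y_1),T_\theta(y_2),T_\theta(y_3)\}$$

with respect to the $U_j$ span $\mathbb R^3$ if $\xi\ne\xi_0$, and those with respect to the $V_j$ span $\mathbb R^3$ if $\xi=\xi_0$. Given the claim, Lemma A1 with $d=2$, applied to each rational triple, proves both (c) and the almost sure validity of (N1).

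Write $[y]$ for the unit mass at $y$. Suppose first that $\xi\ne\xi_0$. For even $a$, we have $A_\theta\{a(\cdot-\xi_0)\}(x)=\int a(y-\xi_0)\,\mu_x(dy)$, where

$$\mu_x=\sum_kc_k\big([x_k+2\xi_0-2\xi]-[x_k]\big).$$

This measure is nonzero, because the nonzero finite signed measure $\sum_kc_k[x_k]$ cannot be invariant under a nonzero translation.

Suppose next that $\xi=\xi_0$ and $\delta\ne\delta_0$. For odd $e$, we have $A_\theta\{e(\cdot-\tau_0)/w_0\}(x)=\int e(y-\tau_0)\,\mu_x(dy)$, where now

$$\mu_x=-\sum_kc_k\left\{\frac{[x_k-\delta_0]}{w_0(x_k^*)}+\frac{[x_k]}{w_0(x_k)}\right\}.$$

If this measure vanished, we would have $\delta_0=M\delta$ for an integer $M\geqslant2$, and $c_{k+M}/w_0(x_{k+M}^*)=-c_k/w_0(x_k)$ for every $k$. Let $k\to+\infty$. Since $c_k/\rho_k\to1$, $w_0(x_k)\to1$ and $w_0(x_k^*)=r(x_k)w_0(x_k)$, we would obtain $|\rho_{k+M-1}/\rho_k|\to1$. This contradicts (A1), so again $\mu_x\ne0$.

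In both cases $\mu_x$ is finite and is carried by $x+\Gamma$, where $\Gamma$ is the countable additive group generated by $\delta$, $2\xi$, $2\xi_0$ and $2\tau_0$. Choose real $y_1,y_2,y_3$ such that the six cosets $\pm y_i+\Gamma$ are distinct. Suppose that a linear combination of the $\mu_{y_i}$ annihilates all the functions $a_j(\cdot-\xi_0)$, or respectively all the functions $e_j(\cdot-\tau_0)$. By density it equals, up to sign, its own reflection about $\xi_0$, or respectively $\tau_0$. The reflection is carried by the other three cosets, so the combination is zero. The $\mu_{y_i}$ are nonzero and mutually singular, so its coefficients are zero. The derivatives therefore have rank three, and by continuity the same is true for a nearby rational triple.

*Condition* (N2). Up to additive constants, the scores for $\xi$ and $\tau$ are $-(\log g_0)'(\cdot-\xi_0)$ and $-w_0'/w_0$. By (A4), their images under $A$ are

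$$G(x)=2\sum_kc_k(\log g_0)'(x_k-\xi_0),\qquad H(x)=2\sum_k\rho_kw_0'(x_k).$$

At $\theta_0$, the coefficients $c_k$ and $\rho_k$ do not depend on $g_0$. Fix distinct $x,x'\in(\tau_0,\xi_0)$. By (A3), it suffices to show that $\Delta=H(x)G(x')-H(x')G(x)$ is almost surely nonzero.

The derivative of $H(x)$ when $\pi_0$ is perturbed in the direction $e$ is $2\sum_k\rho_ke'(x_k-\tau_0)$, plus a linear term bounded by $C\sup|e|$. It is nonzero for an odd $e$ that is uniformly small, is supported near $\pm(x-\tau_0)$ and has $e'(x-\tau_0)=1$. By density it is nonzero for some $e_j$. Lemma A1 gives $H(x)\ne0$ almost surely.

Now take an even $a$ supported near $\pm(x'-\xi_0)$, with $a'(x'-\xi_0)=1$. The derivative of $\Delta$ when $\log g_0$ is perturbed in this direction is $2H(x)w_0(x')$, which is almost surely nonzero. Density and Lemma A1 give $\Delta\ne0$ almost surely. □

*Proof of Proposition* 2. Integration by parts gives $\int g_0\{(\log g_0)'\}^2\leqslant\sup|(\log g_0)''|$, and $\pi_0^{1/2}$ has a bounded derivative by (ii). The paths of §4 are therefore differentiable in quadratic mean. The nuisance scores are the centred versions of

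$$a(x-\xi_0)+e(x-\tau_0)/w_0(x).\tag{A7}$$

The Cauchy–Schwarz inequality gives $\int_{\tau_0}^{\xi_0}(A\psi)^2/v\leqslant\int\psi^2f$. Hence $\ker A$ is closed in $L_2(f)$, and by (A3) it contains the functions (A7).

Suppose that $\psi\in L_2(f)$ is orthogonal to all these functions. Then $\psi f$ is odd about $\xi_0$, and $\nu=\psi f/w_0$ is even about $\tau_0$. Consequently

$$\nu(x_k)w_0(x_k)=-\nu(x_k^*)w_0(x_k^*)=-\nu(x_{k-1})r(x_k)w_0(x_k),$$

so $\nu(x_k)=\rho_k\nu(x)$. By (A4), $(\psi f)(x_k)=-(\psi f)(x_k^*)=c_k\nu(x)$, and hence $A\psi=-\nu v$. Since $c_0=w_0(x)>0$, the function $v$ is positive. If also $\psi\in\ker A$, it follows that $\psi=0$. The functions (A7) are thus dense in $\ker A$, and the nuisance tangent space is the mean-zero part of $\ker A$.

By (A2), the function (6) is bounded and Lebesgue integrable. Direct substitution gives $AS_{\rm eff}=-b$ and

$$\int S_{\rm eff}\,\psi f=-\int_{\tau_0}^{\xi_0}(b/v)A\psi\tag{A8}$$

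whenever $\psi\in L_2(f)$ or $\psi f$ is bounded. Hence $S_{\rm eff}$ is orthogonal to $\ker A$, which includes the constants, while $S_\theta-S_{\rm eff}\in\ker A$ by (A3). This identifies (6) as the efficient score. Taking for $\psi$ the components of $S_{\rm eff}$ in (A8) gives the formula for $I$. □

*Proof of Theorem* 3. Write $O_*(a_n)$ for a quantity that is $O_p(a_nn^\epsilon)$ for every $\epsilon>0$.

Let $\ell=\log f$. Since $\ell''\geqslant-C$, we have

$$1\geqslant f(x)\int\exp\{\ell'(x)s-Cs^2/2\}\,ds.$$

Thus $f\exp\{\ell'^2/(2C)\}$ is bounded, and by (i) so are $f,f',f''$ and $f'''$. For a bounded density, a compactly supported kernel of bounded variation and the present bandwidth, the centred kernel estimator is uniformly $O_p[\{\log n/(nh)\}^{1/2}]$ (Giné & Guillou, 2002). Apply this to $K$ and $K'$. The biases of $\hat f$ and $\hat f'$ are $O(h^3)$ and $O(h^2)$, so

$$\sup|\hat f-f|=O_*(n^{-2/5}),\qquad\sup|\hat f'-f'|=O_*(n^{-1/5}).$$

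Because $\int|\hat f|\leqslant\int|K|$, we have $m\leqslant C/\eta_n=O_*(1)$. Because $f(x)\geqslant c\exp(-C|x|^{1+\gamma})$, we have $m^{1+\gamma}\geqslant c\log n/\log\log n$ with probability tending to one. By (A2) and $\alpha>\gamma$, the terms with $|k|>m$ contribute less than any negative power of $n$ to each series used below.

On $[-Bm,Bm]$ we have $f\geqslant\eta_n/2$ with probability tending to one. Uniformly on that interval, $\varepsilon=\log(\hat f/f)$ therefore satisfies

$$\varepsilon=O_*(n^{-2/5}),\qquad\varepsilon'=O_*(n^{-1/5}),\qquad\varepsilon=(\hat f-f)/f+O_*(n^{-4/5}).$$

For $|k|\leqslant m$, $\log(\hat\rho_k/\rho_k)$ is a signed sum of $2|k|$ values of $\varepsilon$ at points of this interval. It follows that, uniformly over $\Theta\times[0,1]$,

$$\hat t-t=O_*(n^{-2/5}),\qquad\hat v-v=O_*(n^{-2/5}),\qquad\hat b-\partial t/\partial\theta=O_*(n^{-1/5}).\tag{A9}$$

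Expanding each $\hat\rho_k$ to first order and using $t(\theta_0,u)=0$, we also obtain

$$\hat t(\theta_0,u)=A\{(\hat f-f)/f\}(\xi_0-u\delta_0/2)+O_*(n^{-4/5}).\tag{A10}$$

Since $T_{\theta_0}\equiv0$, the derivative $\partial t/\partial\theta$ at $\theta_0$ equals $b(\xi_0-u\delta_0/2)$. Condition (N2) near $\theta_0$, and (N1) with compactness elsewhere, give

$$\int_0^1t(\theta,u)^2du\geqslant c|\theta-\theta_0|^2\qquad(\theta\in\Theta).$$

Comparing the criterion of Step 3 at $\tilde\theta$ and at $\theta_0$, and using (A9), yields $\tilde\theta-\theta_0=O_*(n^{-2/5})$. The functions $\partial t/\partial\theta$ and $v$ are Lipschitz in $\theta$. Hence, uniformly in $u$,

$$\hat t(\tilde\theta,u)=\hat t(\theta_0,u)+\hat b(\tilde\theta,u)^{\rm T}(\tilde\theta-\theta_0)+O_*(n^{-3/5}).$$

Substitute this in Step 4; the term in $\tilde\theta-\theta_0$ cancels. Since $v(\theta_0,\cdot)$ is bounded away from zero, both $\hat b/\hat v$ and $\hat I$ differ from their true values by $O_*(n^{-1/5})$. They multiply $\hat t(\theta_0,u)=O_*(n^{-2/5})$. Equations (A10) and (A8) now give

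$$\hat\theta-\theta_0=I^{-1}\int S_{\rm eff}(\hat f-f)\,dx+O_*(n^{-3/5}).$$

The contribution of $E\hat f-f$ to the integral is $O(h^3)=O(n^{-3/5})$, because $S_{\rm eff}$ is integrable. The remainder is the centred sample mean of $S_h(x)=\int S_{\rm eff}(x+hz)K(z)\,dz$. As $h\to0$, $S_h\to S_{\rm eff}$ in $L_2(dx)$, and hence in $L_2(f)$. This proves the stated expansion. An estimator that is asymptotically linear in the efficient influence function is regular and efficient (van der Vaart, 1998, Lemmas 25.23 and 25.25).

For $x$ in a bounded set, the points used by $\hat w(x)$ lie in $[-Bm,Bm]$ with probability tending to one, since $m\to\infty$ and $B\geqslant2\delta_0$. The argument for (A9) then gives $\hat w-w_0=O_*(n^{-2/5})$ on that set. The summands defining $\hat p^{-1}$ are bounded, and $w_0>1/2$ on $[\xi_0,\infty)$. The law of large numbers and Proposition 1 give $\hat p\to p_0$, and the convergence of $\hat g$ follows. □

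*Proof of Theorem* 4. Regularity holds with $\alpha=2$ and $\gamma=1$. After a change of origin and scale, $\tau_0=0$, $\sigma=1$ and $\delta_0=2\xi_0>0$. With $\bar\Phi=1-\Phi$ and $\lambda=2\kappa(\xi-\xi_0)$,

$$r(x)=\frac{Q(x-2\xi+\xi_0)}{Q(x-\xi_0)}\,e^{\lambda(x-\xi)}\,\frac{\bar\Phi(x-2\xi)}{1-\bar\Phi(x)}.\tag{A11}$$

We use two facts about the entire function $\Phi$ (Olver et al., 2010, §§7.12, 7.13). First,

$$\bar\Phi(z)=z^{-1}\phi(z)\{1+O(|z|^{-2})\}\qquad(|z|\to\infty,\ \mathrm{Re}\,z\geqslant0).\tag{A12}$$

Secondly, the zeros of $\Phi$ are points $z_l=C_0(1+\mathrm i)l^{1/2}+o(1)$, $l=1,2,\ldots$, and their conjugates, where $C_0>0$ is a constant.

*Reduction to the zeros of $\Phi$.* For large $l$, the point $z_l$ is the only zero on its horizontal line. Indeed, another zero would be $z_l+a$ with real $a\ne0$ and $a=o(1)$. However, (A12) gives

$$\log|\bar\Phi(z_l+a)|=-\int_0^a\mathrm{Re}\,(\phi/\bar\Phi)(z_l+s)\,ds\ne0,$$

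whereas $\bar\Phi=1$ at every zero of $\Phi$.

On each horizontal strip, $r$ and its first derivatives in $x$ and $\xi$ are $O[\exp\{-(\mathrm{Re}\,x)^2/4\}]$ as $\mathrm{Re}\,x\to\infty$, locally uniformly in $\xi$. Thus $W_\theta$ and $\partial W_\theta/\partial\theta$ extend meromorphically to $\mathbb C$. Their series converge near every $x$ for which $f(x+j\delta)\ne0$ for all $j\geqslant1$. From (4) and $W_\theta(x-\delta)=1-r(x)W_\theta(x)$, we have

$$f(x)T_\theta(2\xi-x)=f(x)W_\theta(2\xi-x)-f(2\xi-x)W_\theta(x).\tag{A13}$$

Fix $\theta$ with $\delta>0$. The numbers $\mathrm{Re}\,z_l$ tend to infinity with gaps tending to zero. We can therefore let $z\to\infty$ through points $z_l$ for which $2\,\mathrm{Re}\,z-2\xi\notin\delta\mathbb Z$. For large such $z$, we have $f(z+j\delta)\ne0$ for $j\geqslant1$. By conjugation, also $f(2\xi-z+j\delta)\ne0$ for $j\geqslant0$. Hence $W_\theta$ is holomorphic at $z$ and at $2\xi-z$, and the right-hand side of (A13) at $z$ equals $-f(2\xi-z)W_\theta(z)$.

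*Condition* (N1). Suppose that $T_\theta\equiv0$. Then $W_\theta(z)=0$ along our sequence. Since $\bar\Phi(z)=1$, (A12) gives

$$\bar\Phi(z+a)=\frac z{z+a}\exp(-az-a^2/2)\{1+O(|z|^{-2})\},$$

uniformly for real $a$ bounded below. Put $\zeta=\lambda+2\xi$ and $r_j=r(z+j\delta)$. For each fixed $j\geqslant1$,

$$r_j=\exp\{(\zeta-j\delta)z+\lambda(j\delta-\xi)-(j\delta-2\xi)^2/2\}\{1+o(1)\}.\tag{A14}$$

Moreover, $|r_j|\leqslant C\exp\{(\zeta-j\delta)\mathrm{Re}\,z\}$ uniformly in $j\geqslant1$. Thus $|r_j|\to\infty$ when $j\delta<\zeta$, and $r_j\to0$ uniformly over $j\delta>\zeta$.

If $\zeta/\delta$ were not a positive integer, a single term of $W_\theta(z)=\sum_{k\geqslant0}(-1)^kr_1\cdots r_k$ would dominate the sum of all the others, and $W_\theta(z)$ could not vanish. Hence $\zeta=M\delta$ for an integer $M\geqslant1$. Two terms then dominate, and (A14) gives

$$0=W_\theta(z)/\rho_{M-1}(z)=1-r_M+o(1)=1-\exp(\lambda\zeta/2)+o(1).$$

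Therefore $\lambda=0$, so that $\xi=\xi_0$ and $\delta=\delta_0/M$.

Suppose that $M\geqslant2$, and put $q=e^{-\delta z}$, which tends to zero. By (A11) and (A14),

$$r_M=\{1-\bar\Phi(z+M\delta)\}^{-1}=1+O(|q|^M),\qquad r_{M+1}\sim qe^{-\delta^2/2},\qquad1/r_{M-1}\sim qe^{\delta^2/2}.$$

Consequently

$$\frac{W_\theta(z)}{\rho_{M-1}(z)}=-\frac1{r_{M-1}}+1-r_M+r_Mr_{M+1}+O(|q|^3)=-q\{2\sinh(\delta^2/2)+o(1)\},$$

which is nonzero for large $z$. Hence $M=1$ and $\theta=\theta_0$.

*Condition* (N2). Let a dot denote differentiation at $\theta_0$ in a direction $\dot\theta=(\dot\xi,\dot\delta)^{\rm T}$, and suppose that $\dot\theta^{\rm T}b=0$ on $(\tau_0,\xi_0)$. The derivative of (A13) then vanishes on an interval, and hence identically. Choose the sequence $z$ as above, for $\theta=\theta_0$. Since $f(z)=0$ and $W_{\theta_0}(z)=0$, we obtain $\dot W(z)=0$.

With $q=e^{-\delta_0z}$, we have $r_1=1+O(|q|)$ and $|r_j|\leqslant C|q|$ for $j\geqslant2$. Differentiating (A11) and using (A12) gives $\dot r_j/r_j=O(j^2|z|)$ and

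$$\dot r_1/r_1=\dot\lambda(z+\xi_0)-(\dot\delta-2\dot\xi)z+o(1).$$

The terms of $\dot W(z)$ with $k\geqslant2$ sum to $O(|zq|)=o(1)$. Therefore

$$0=-\dot W(z)=(\dot\lambda+2\dot\xi-\dot\delta)z+\dot\lambda\xi_0+o(1).$$

Both coefficients must vanish. Since $\xi_0>0$ and $\dot\lambda=2\kappa\dot\xi$, it follows that $\dot\xi=\dot\delta=0$. □

*Proof of Proposition* 3. The identity $L(y)+L(-y)=1$ gives $w(x)+w(2D-x)=1$. Also $w$ tends to 0 at $-\infty$ and to 1 at $+\infty$. By the arithmetic–geometric mean inequality,

$$\frac{L'(y+D)+L'(y-D)}{L'(y)}\geqslant\frac{2(\cosh y+1)}{\cosh y+\cosh D}\geqslant\frac{8q}{(1+q)^2}>1+q,$$

where the last inequality holds for $e^{-1}\leqslant q<1$. Hence $w'>0$. Bringing the three terms of $w$ to a common denominator gives

$$\frac{w(x)}{L(x)}=\frac{\cosh(x-\xi_0)+q\cosh(D/2)}{\cosh(x-\xi_0)+\cosh(D/2)}.$$

This ratio is even about $\xi_0$, is nonconstant and lies strictly between $q$ and 1. Thus $f/w$ is integrable and even about $\xi_0$, which gives the representation. It has $\delta=D>0$, and so $1/2<p<p_0$. □
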